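# Optimal global rates of convergence for regression with unbounded data on metric spaces and manifolds

Claude

*Autonomous unpublished manuscript*

**Summary**

We study how the tails of the design and the geometry of the design space determine the minimax $L_2$ error of regression estimates. The error is integrated with respect to the design measure, and the conditional variance is bounded.

For Hölder smoothness $p\le1$ on an arbitrary separable metric space, we determine the minimax error under any condition $\mathbf E\psi(X)\le1$, where $\psi\ge0$ vanishes at some point. The result holds for every sample size, up to absolute constants, and the regression function may be unbounded. With other constants it extends to all $p>1$ on Riemannian manifolds with a cocompact isometry group, provided that the regression function is bounded or the Ricci tensor is nondegenerate at some point.

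On a noncompact $d$-dimensional manifold of this kind, for bounded regression functions and radially nondecreasing $\psi$, Stone's rate $n^{-2p/(2p+d)}$ is attainable if and only if $(1+\psi)^{-d/(2p)}$ is integrable. If in addition the space has finite Nagata dimension, as hyperbolic spaces do, our estimates are rate optimal for every single design. Some geometric condition is needed for this. For a Brownian covariate in $L_2[0,1]$, bounded regression functions and $p\le1$, the minimax rate is $(\log n)^{-3p}$, whereas small ball probabilities suggest $(\log n)^{-p}$.

*Key words and phrases:* Regression, minimax rate, unbounded data, packing, volume growth, hyperbolic space, Nagata dimension.

## 1 Introduction

Let $(\mathcal X,\rho)$ be a separable metric space. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with values in $\mathcal X\times\mathbb R$. Write $\mu$ for the law of $X$ and $m(x)$ for the mean of the conditional law of $Y$ given $X=x$. An estimate $m_n$ is judged by

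$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx). \tag{1}$$

Smoothness of $m$ is measured as follows.

**Definition 1** *Let $p=k+\gamma$ with $k\in\mathbb N_0$ and $0<\gamma\le1$, and let $C>0$. For $k=0$, call $m$ $(p,C)$-smooth if $|m(x)-m(y)|\le C\rho(x,y)^p$ for all $x,y$. For $k\ge1$, let $\mathcal X$ be a Riemannian manifold. Call $m\in C^k(\mathcal X)$ $(p,C)$-smooth if*
$$\|\nabla^km(y)-\tau\nabla^km(x)\|\le Ct^\gamma$$
*whenever $\tau$ is the parallel transport along a geodesic of length $t$ from $x$ to $y$.*

For regular designs on a cube in $\mathbb R^d$, Stone (1982) found the optimal rate $n^{-2p/(2p+d)}$. His Question 1 concerns unbounded designs. Kohler, Krzyżak and Walk (2009) answered it for $p\le1$ and bounded $m$: a moment of $\|X\|$ of order $\beta>2p$ preserves the rate, and a moment of order $\beta<2p$ does not. Their kernel estimate uses a bandwidth proportional to $(1+\|x\|)^{\beta/(2p)}$. Other estimates are treated in Kohler, Krzyżak and Walk (2006). Zamolodtchikov and Hang (2024) and Zamolodtchikov (2026) consider heavy-tailed Euclidean designs under covariate shift.

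Many covariates lie in unbounded spaces that are far from Euclidean, such as trees, hyperbolic spaces, spaces of matrices and spaces of curves. The rate results known to us outside $\mathbb R^d$ rest on compactness, on entropy conditions or on regular small ball probabilities; see Kulkarni and Posner (1995), Pelletier (2006), Ferraty and Vieu (2006) and Meister (2016). For a fixed design, Kpotufe (2011) proved a lower bound under homogeneity conditions on the masses of balls, and Mas (2012) proved pointwise lower bounds. In the related problem of quantization, Iacobelli (2016) showed that polynomial moments are insufficient on the hyperbolic plane.

In this article we solve the problem behind Stone's question for $p\le1$ on every separable metric space and under a general moment condition (Theorem 1). The minimax error solves an equation for a weighted packing number. The equation resembles the entropy equations of minimax theory (cf. Yang and Barron (1999)), but it involves only the design space and needs no regularity assumption. The same theorem covers $p>1$ on a class of manifolds, where it leads to a necessary and sufficient tail condition for Stone's rate (Theorem 2). We then ask whether the same estimates are optimal for each individual design. They are on spaces of finite Nagata dimension (Theorem 3). For Brownian motion the corresponding formula fails, and we find the true rate (Theorem 4).

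We write $B(x,r)$ for the closed ball and $\rho(S,S')$ for the distance between two sets. The relation $a\asymp b$ means that each side is at most a constant times the other, infinite values being allowed. The letters $c,c'$ denote positive constants that may change from line to line.

Section 2 contains the results, and Sections 3 to 6 contain their proofs.

## 2 Main results

Fix $p,C>0$, $L\in(0,\infty]$ and $\sigma\ge0$. We assume:

(A1) $|m(x)-m(y)|\le L$ for all $x,y$. For $L=\infty$ this is no restriction.

(A2) $m$ is $(p,C)$-smooth.

(A3) $\mathrm{Var}\{Y|X=x\}\le\sigma^2$ for all $x$.

Let $\mathcal F$ be the set of functions satisfying (A1) and (A2). A *cocompact manifold* is a complete connected Riemannian manifold, of dimension $d$, which is covered by the images of one compact set under its isometries. Homogeneous spaces and Galois covers of compact manifolds are examples. We work in either of two settings.

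**(S1)** $\mathcal X$ is any separable metric space and $p\le1$. Put $\omega(r)=\min\{Cr^p,L\}$.

**(S2)** $\mathcal X$ is a cocompact manifold, $p>1$ and $\sigma>0$. If $L<\infty$, put $\omega(r)=\min\{r^p,1\}$. If $L=\infty$, assume that the Ricci tensor is nondegenerate at some point, and put $\omega(r)=\min\{r^p,r\}$.

Let $R_l(x)$ be the distance from $x$ to its $l$-th nearest neighbor among $X_1,\dots,X_n$, with ties broken by index. Define

$$\Psi_n(\mu)=\mathbf E\min_{1\le l\le n}\Big\{\omega(R_l(X))^2+\frac{\sigma^2}{l}\Big\}. \tag{2}$$

In (S1), $m_n(x)$ is the average response of the $l$ nearest neighbors of $x$, where $l$ is the smallest minimizer of $\omega(R_l(x))^2+\sigma^2/l$. Choices of this type appear in Guerre (2000) and Kpotufe (2011).

In (S2), $m_n(x)=\sum_iw_iY_i$, where $w$ minimizes

$$\sup_{g\in\mathcal F}\Big|\sum_{i=1}^nw_ig(X_i)-g(x)\Big|^2+\sum_{i=1}^nw_i^2\quad\text{subject to }\sum_{i=1}^nw_i=1. \tag{3}$$

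This is a minimax linear estimate in the sense of Donoho (1994). Both estimates use the parameters of the model, but no information about $\mu$ or its tails.

Now fix $o\in\mathcal X$ and a measurable $\psi:\mathcal X\to[0,\infty)$ with $\psi(o)=0$. The tail condition is

(A4) $\mathbf E\psi(X)\le1$.

For example, $\psi=\rho(o,\cdot)^\beta/M$ expresses a bound $M$ on the moment of order $\beta$. Let $\mathcal M_n(\psi)$ be the minimax value of (1) under (A1)–(A4). Let $\mathcal M_n(\mu)$ be its minimax value under (A1)–(A3) when the design is a fixed and known $\mu$.

Put $W=1+\psi$. For $\lambda>0$, a *$\lambda$-packing* is a finite family of pairs $(x_i,r_i)\in\mathcal X\times(0,\infty)$ with

$$r_i\le\rho(x_i,o),\qquad r_i\le\rho(x_i,x_j)\ \ (j\ne i),\qquad \omega(r_i)^2\ge\lambda W(x_i).$$

With $\sup\emptyset=0$, define

$$G(\lambda)=\sup_{\lambda\text{-packings}}\ \sum_i\big(\sigma^2+\omega(r_i)^2\big),\qquad \lambda_n=\sup\{\lambda>0:G(\lambda)\ge n\lambda\}.$$

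The function $G$ is nonincreasing. Under a moment condition in $\mathbb R^d$, the smallest permitted radius at $x$ has the form of the bandwidth of Kohler, Krzyżak and Walk (2009).

**Theorem 1** *In (S1) and in (S2), for all $\psi$ and all $n\ge1$,*

$$c_1\Big(\frac{\sigma^2}n+\lambda_n\Big)\le\mathcal M_n(\psi)\le c_2\Big(\frac{\sigma^2}n+\lambda_n\Big),$$

*and $m_n$ attains the upper bound. In (S1), $c_1,c_2>0$ are absolute constants. In (S2) they depend only on $\mathcal X,p,C,L,\sigma$.*

On manifolds the packing problem reduces to volumes. Put $V(r)=\mathrm{vol}\,B(o,r)$ and $q=\min\{p,1\}$.

**Theorem 2** *Let $\mathcal X$ be a noncompact cocompact manifold, let $\sigma>0$, and assume (S1) or (S2). Let $\psi(x)$ be a nondecreasing function of $\rho(o,x)$.*

*a) If $L<\infty$, then $\mathcal M_n(\psi)=O(n^{-2p/(2p+d)})$ if and only if*

$$\int_{\mathcal X}(1+\psi)^{-d/(2p)}\,d\mathrm{vol}<\infty. \tag{4}$$

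*b) Let $L=\infty$. If $V(r)/r^D\to\infty$ for every $D$, the same equivalence holds. If $V(r)\asymp r^D$ for some $D$ and $r\geq 1$, then $\mathcal M_n(\psi)=O(n^{-2p/(2p+d)})$ if and only if (4) holds together with*

$$\liminf_{\rho(o,x)\to\infty}\ \psi(x)\,\rho(o,x)^{-2q(2p+d)/d}>0. \tag{5}$$

*c) On the hyperbolic space of dimension $d\ge2$ and curvature $-1$, the minimax error has the following orders, for all $p,\beta,M>0$. Here $r=\rho(o,x)$ and $\beta^*=2p(d-1)/d$.*

| $\psi(x)$ | conditions | order of $\mathcal M_n(\psi)$ |
|---|---|---|
| $(e^{\beta r}-1)/M$ | $\beta>\beta^*$ | $n^{-2p/(2p+d)}$ |
| $(e^{\beta r}-1)/M$ | $\beta=\beta^*$ | $(n/\log n)^{-2p/(2p+d)}$ |
| $(e^{\beta r}-1)/M$ | $\beta<\beta^*$ | $n^{-\beta/(\beta+d-1)}$ |
| $r^\beta/M$ | $L<\infty$ | $(\log n)^{-\beta}$ |
| $r^\beta/M$ | $L=\infty,\ \beta>2q$ | $(\log n)^{-(\beta-2q)}$ |

**Remark 1.** Let $L<\infty$, and let $\mathcal X$ be a noncompact Galois cover of a compact manifold. Its volume grows like its deck group. By the theorems of Gromov (1981) and Bass (1972), this growth is polynomial exactly when the group is virtually nilpotent, and then $V(r)\asymp r^D$ for an integer $D$. Hence *some polynomial moment secures Stone's rate if and only if the deck group is virtually nilpotent*. In that case the exact condition is $\beta>2pD/d$. The Euclidean threshold $2p$ is free of the dimension because there the local dimension $d$ equals the growth exponent $D$.

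**Remark 2.** For $L=\infty$ the curvature assumption in (S2) cannot simply be dropped. In $\mathbb R^d$ the class $\mathcal F$ then contains all linear functions, and a design with two atoms already has infinite minimax error.

A minimax statement over a tail class concerns its worst member. We now turn to individual designs. The space $\mathcal X$ has *finite Nagata dimension* if there are $J\in\mathbb N$ and $\Gamma\ge1$ with the following property. For every $s>0$, $\mathcal X$ is covered by $J$ families of sets of diameter at most $\Gamma s$, such that distinct sets of the same family have distance at least $s$. This holds for doubling spaces, metric trees, Euclidean buildings, and homogeneous or pinched negatively curved Hadamard manifolds (Lang and Schlichenmaier (2005)). In particular, it allows exponential volume growth.

**Theorem 3** *Assume (S1) or (S2), and let $\mathcal X$ have finite Nagata dimension. Then for every probability measure $\mu$ and all $n\ge n_0$,*

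$$c_3\Psi_n(\mu)\le\mathcal M_n(\mu)\le c_4\Psi_n(\mu),$$

*and $m_n$ attains the upper bound. In (S1), $c_4=1$, $n_0$ is absolute, and $c_3>0$ depends only on $J$ and $\Gamma$. In (S2) the constants depend only on $\mathcal X,p,C,L,\sigma$.*

On such spaces the probabilities of balls therefore determine the minimax error, and knowledge of $\mu$ gains at most a constant factor. We do not claim that finite Nagata dimension is necessary. Unlike Theorem 1, however, Theorem 3 does not hold on all spaces.

**Theorem 4** *Let $\mu$ be the Wiener measure on $\mathcal X=L_2[0,1]$, and let $p\le1$ and $L<\infty$. Then for large $n$,*

$$\mathcal M_n(\mu)\asymp(\log n)^{-3p},\qquad\text{whereas}\qquad\Psi_n(\mu)\ge c(\log n)^{-p}.$$

## 3 Proof of Theorem 1

In (S1), $\omega\circ\rho$ is a metric, and $\mathcal F$ is its class of 1-Lipschitz functions. Passing to this metric changes neither $G$ nor $\Psi_n$. In this section and in Section 5 we therefore assume in (S1) that $\omega(r)=r$ and $p=1$. In both settings we then have

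$$\omega(ar)\le a^p\omega(r)\qquad(a\ge1). \tag{6}$$

All constants in this section have the dependence stated in Theorem 1.

**Lemma 1** *In (S2) the functions in $\mathcal F$ are uniformly Lipschitz. In particular, $|g(x)-g(y)|\le c\,(1+\omega(\rho(x,y)))$ for $g\in\mathcal F$.*

**Proof.** For $L<\infty$, restrict $g$ to a unit speed geodesic. The Taylor polynomial at $0$ of degree $k$ has oscillation at most $L+2C$ on $[0,1]$. So its linear coefficient is bounded.

For $L=\infty$ we use compactness and an argument in the spirit of Nomizu and Ozeki (1962). Suppose that $A_l=\sum_{j=1}^k\|\nabla^jg_l(x_l)\|\to\infty$ for some $g_l\in\mathcal F$ and points $x_l$. After applying isometries and passing to a subsequence, $x_l$ converges. Put $f_l=(g_l-g_l(x_l))/A_l$.

Integration along geodesics from $x_l$ shows that the derivatives of $f_l$ up to order $k$ are locally uniformly bounded. By Definition 1 and the Arzelà–Ascoli theorem, a subsequence converges locally in $C^k$. The limit $f$ is nonconstant, and $\nabla^kf$ is parallel along every geodesic. Thus $f$ is smooth and $\nabla^{k+1}f=0$.

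Let $j\ge1$ be maximal with $T=\nabla^jf\not\equiv0$. Then $T$ is parallel. The function $u=\|\nabla^{j-1}f\|^2$ has the parallel Hessian $(a,b)\mapsto2\langle T(a,\cdot),T(b,\cdot)\rangle$. Hence $\nabla^3u=0$ and $\Delta u=2\|T\|^2>0$ everywhere. By the Ricci identity, $\nabla^3u=0$ gives $\mathrm{Ric}(\mathrm{grad}\,u,\cdot)=0$. So $u$ is constant on some nonempty open set, which contradicts $\Delta u>0$. $\square$

By Lemma 1 the criterion (3) is jointly continuous in $w$ and in the points. It is strictly convex and coercive in $w$. The minimizer is therefore unique and depends continuously on the points.

For points $x_0,\dots,x_n$, let $e_i$ be the minimum in (2) at $x_i$, computed from the other $n$ points. Let $\delta_i$ be the distance from $x_i$ to the nearest of them. For independent points with law $\mu$, symmetry gives

$$(n+1)\Psi_n(\mu)=\mathbf E\sum_{i=0}^ne_i. \tag{7}$$

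**Lemma 2** *Under (A1)–(A3), the error (1) of $m_n$ is at most $c\,\Psi_n(\mu)$. In (S1) one can take $c=1$.*

**Proof.** In (S1) this is the decomposition into bias and variance given the design.

In (S2), write $\mathbf g=(g(X_1),\dots,g(X_n))$ and, for $y\in\mathbb R^n$,

$$v(y)=\sup\{g(x):g\in\mathcal F,\ \|\mathbf g-y\|\le1\},\qquad\Omega(x)=v(0).$$

The function $v$ is concave and never equals $+\infty$, and it is nonnegative on the unit ball. Let $w$ be a supergradient at $0$. Then $g(x)\le\Omega(x)+\langle w,\mathbf g+y\rangle$ for all $g\in\mathcal F$ and $\|y\|\le1$. As $\mathcal F=-\mathcal F$, we get

$$\sup_{g\in\mathcal F}|\langle w,\mathbf g\rangle-g(x)|+\|w\|\le\Omega(x).$$

Since $\mathcal F$ contains the constants, $\sum_iw_i=1$. So the minimum in (3) is at most $\Omega(x)^2$, and (1) is at most $c\,\mathbf E\,\Omega(X)^2$. Let $\Omega_i$ be the value of $\Omega$ at $x_i$, computed from the other $n$ points. By (7) it suffices to show that $\sum_i\Omega_i^2\le c\sum_ie_i$.

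Lemma 1 gives $\Omega_i\le c(1+\omega(\delta_i))$. If $\delta_i>1$, this yields $\Omega_i^2\le ce_i$. If $\delta_i\le1$, it shows that every $g$ admitted in the supremum $\Omega_i$ satisfies

$$\sum_{l=0}^ng(x_l)^2\le c. \tag{8}$$

Let $H_i\in(0,1]$ be the smallest $h$ with $h^{2p}\,\#\{l:x_l\in B(x_i,h)\}\ge1$. For each $l$, either the $l$-th nearest neighbor of $x_i$ has distance at least $H_i$, or $H_i^{2p}\le1/l$. Hence $H_i^{2p}\le ce_i$.

Go through the points in order of increasing $H_i$. Assign $x_i$ to an existing center within distance $4H_i$ if there is one. Otherwise make it a new center, assigned to itself. The balls $B(x_i,H_i)$ around the centers are disjoint.

Every point $x_l$ in such a ball has $H_l\ge H_i/2$. Indeed, otherwise $x_l$ was treated before $x_i$, and an earlier center lies within $4H_l+H_i<3H_i$ of $x_i$. Each of these balls thus contributes at least $4^{-p}$ to $\sum_lH_l^{2p}$. So the number of centers is at most $c\sum_le_l$.

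Let $T$ be the set of indices assigned to a center $z$. For $l\in T$ write $x_l=\exp_zv_l$ with $\|v_l\|\le4H_l$. Taylor's formula along geodesics gives, for $g\in\mathcal F$, a polynomial $P$ of degree at most $k$ with $|g(x_l)-P(v_l)|\le cH_l^p$ for all $l\in T$.

The value vectors of all such polynomials form a subspace of $\mathbb R^T$. Let $\pi_l$ be the diagonal entries of the orthogonal projection onto it. Then $\sum_l\pi_l\le\binom{d+k}{k}$ and $P(v_i)^2\le\pi_i\sum_{l\in T}P(v_l)^2$. (For this use of leverages, cf. Forster and Warmuth (2002).) With (8) we obtain

$$\sum_{i\in T,\ \delta_i\le1}\Omega_i^2\le c\Big(1+\sum_{l\in T}H_l^{2p}\Big).$$

Summing over the centers completes the proof. $\square$

All our lower bounds come from the next lemma. It combines Assouad's method with random signs on separated pieces, a device familiar from metric embeddings (Rao (1999)).

Consider countably many nonempty Borel sets $S_i$ with radii $r_i>0$, and put $N_i=\{x:\rho(x,S_i)<r_i\}$. Two members are *separated* if $\rho(S_i,S_j)\ge r_i+r_j$. They are *nested* if $r_i\le r_j/2$ and $N_i\subseteq S_j$, or vice versa. For $\sigma=0$ we read $0/0=0$ and $a/0=\infty$ for $a>0$.

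**Lemma 3** *Suppose that any two members are separated or nested. In (S2) with $L<\infty$, suppose that they are separated. Put $\nu_i=\#\{l\le n:X_l\in N_i\}$. Then*

$$\mathcal M_n(\mu)\ge c\,\mathbf E\sup_i\ \omega(r_i)^2\,1_{S_i}(X)\,e^{-\nu_i\omega(r_i)^2/\sigma^2}. \tag{9}$$

*If all pairs are separated and $n\mu(N_i)\min\{1,\omega(r_i)^2/\sigma^2\}\le b\le n/2$ for all $i$, then*

$$\mathcal M_n(\mu)\ge c\,e^{-2b}\sum_i\omega(r_i)^2\mu(S_i). \tag{10}$$

**Proof.** By monotone convergence we may take the family to be finite. The collars $N_i\setminus S_i$ are disjoint. For a constant $c_0\in(0,1]$ we construct functions $\varphi_i$ such that

$$c_0\omega(r_i)1_{S_i}\le\varphi_i\le c_0\omega(r_i)1_{N_i},\qquad\sum_i\pm\varphi_i\in\mathcal F\ \text{ for all signs.}$$

In (S1) take $\varphi_i=(r_i-\rho(\cdot,S_i))_+/6$. Let $\rho(x,y)=t$. The members with $x\in N_i$ are pairwise nested, so those with $r_i\le t$ have total radius at most $2t$. The same holds at $y$. If $r_i>t$ and $\varphi_i(x)\ne\varphi_i(y)$, then $x$ or $y$ lies in the collar, and this happens for at most two indices. Hence $\sum_i|\varphi_i(x)-\varphi_i(y)|\le t$.

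In (S2) start from a $(3/r_i)$-Lipschitz function with values in $[0,1]$ which equals 1 where $\rho(\cdot,S_i)\le r_i/3$ and 0 where $\rho(\cdot,S_i)\ge2r_i/3$. Average it with normalized weights proportional to $\chi(\rho(x,y)^2/t^2)\,\mathrm{vol}(dy)$. Here $\chi\ge0$ is smooth, positive at 0 and zero on $[1,\infty)$. The scale is $t=c'\min\{r_i,1\}$, where $c'\le1/4$ is smaller than the injectivity radius.

By cocompactness, the resulting function $\phi_i$ satisfies $\|\nabla^j\phi_i\|\le ct^{1-j}/r_i$ for $1\le j\le k+1$. Therefore

$$\omega(r_i)\|\nabla^k\phi_i\|\le ct^\gamma,\qquad\omega(r_i)\|\nabla^{k+1}\phi_i\|\le ct^{\gamma-1},$$

and $\omega(r_i)\phi_i$ is $(p,c)$-smooth. Its derivatives vanish outside the collar, so at most two terms matter when Definition 1 is checked for a signed sum. Thus $\varphi_i=c_0\omega(r_i)\phi_i$ works for small $c_0$. For $L<\infty$, (A1) holds as well, because the $N_i$ are disjoint.

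Now take independent uniform signs and $N(0,\sigma^2)$ errors. Fix $x$, the design, an index $i$ and all signs except the $i$-th. The two possible laws of the responses have squared Hellinger affinity $A=\exp(-\sum_l\varphi_i(X_l)^2/\sigma^2)$. The minimum of the two laws therefore has mass at least $A/2$. So the average squared error of any estimate at $x$ is at least $\varphi_i(x)^2A/2$. This holds for every $i$, and (9) follows by integration.

For (10), note that the $S_i$ are disjoint and that the exponential factor has mean at least $(1-b/n)^n\ge e^{-2b}$. $\square$

**Lower bound.** Constant regression functions with normal errors give $\mathcal M_n(\psi)\ge\sigma^2/n$.

Let $0<\lambda<\lambda_n$. There is a $\lambda$-packing for which $\Sigma=\sum_i(\sigma^2+\omega(r_i)^2)\ge n\lambda$. Put

$$a_i=\frac{\lambda}{4\Sigma}\Big(1+\frac{\sigma^2}{\omega(r_i)^2}\Big).$$

Then $\sum_ia_i\omega(r_i)^2=\lambda/4$, and hence $\sum_ia_iW(x_i)\le1/4$. Let $\mu$ give mass $a_i$ to $x_i$ and the remaining mass to $o$. It satisfies (A4). The sets $\{x_i\}$ with radii $r_i/2$ are separated, and (10) applies with $b=1/2$. By (6), $\mathcal M_n(\psi)\ge\mathcal M_n(\mu)\ge c\lambda$.

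**Upper bound.** For arbitrary points $x_0,\dots,x_n$ and $\lambda>0$, put $A=G(\lambda)+\lambda\sum_iW(x_i)$. We claim that

$$\sum_ie_i\le c\,(\sigma^2+A). \tag{11}$$

Let $x_0$ be closest to $o$. Then $\delta_i/2\le\rho(x_i,o)$ for $i\ge1$. So the pairs $(x_i,\delta_i/2)$ with $i\ge1$ and $\omega(\delta_i/2)^2\ge\lambda W(x_i)$ form a $\lambda$-packing. It follows that $\sum_{i\ge1}\omega(\delta_i/2)^2\le A$.

Moreover $\delta_0/2\le\rho(x_1,o)$. Either the single pair $(x_1,\rho(x_1,o))$ is a $\lambda$-packing, or $\omega(\rho(x_1,o))^2<\lambda W(x_1)$. In both cases $\omega(\delta_0/2)^2\le A$. Thus

$$\sum_i\omega(\delta_i)^2\le cA. \tag{12}$$

Next go through the points in order of increasing $W$, starting with $o$ as the only center. Assign $x_i$ to an existing center $z$ with $\omega(\rho(x_i,z))^2<\lambda W(x_i)$ if there is one. Otherwise make it a new center, assigned to itself.

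Give each center other than $o$ its distance to the nearest other center as radius. By the chosen order, this is a $\lambda$-packing. Hence $\sigma^2$ times the number of clusters is at most $\sigma^2+G(\lambda)$.

A cluster with the single member $x_i$ contributes at most $\sigma^2+\omega(\delta_i)^2$ to (11). Consider a cluster with $N\ge2$ members, at distances $t_1\le\dots\le t_N$ from its center, and put $l=\lfloor N/2\rfloor$. The $j$-th member has at least $l$ neighbors within distance $t_j+t_{l+1}$. Also $N\omega(t_{l+1})^2\le2\sum_j\omega(t_j)^2$. By (6) the cluster contributes at most

$$\frac{N\sigma^2}{l}+c\sum_j\omega(t_j)^2\le3\sigma^2+c\lambda\sum_{x_i\text{ in the cluster}}W(x_i).$$

Together with (12) this proves (11).

Under (A4), (7) and (11) give $\Psi_n(\mu)\le c\,(\lambda+(\sigma^2+G(\lambda))/n)$. For $\lambda>\lambda_n$ we have $G(\lambda)<n\lambda$. Lemma 2 completes the proof. $\square$

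## 4 Proof of Theorem 2

In this section constants may also depend on $\psi$ and on the model, and $\lambda$ is small.

If $\omega'\le a\omega$ and $\sigma'\le a\sigma$, then the corresponding quantities satisfy $G'(\lambda)\le a^2G(\lambda/a^2)$ and $\lambda_n'\le a^2\lambda_n$. We may therefore take $\sigma=1$ and $\omega(r)=r^p$ for $r\le1$. For $r>1$ we take $\omega(r)=1$ if $L<\infty$, and $\omega(r)=r^q$ if $L=\infty$. Put

$$\theta=\frac d{2p},\qquad I(t)=\int_{\{W\le t\}}W^{-\theta}d\mathrm{vol},\qquad U(t)=\mathrm{vol}\{W\le t\},\qquad V_*(r)=\inf_x\mathrm{vol}\,B(x,r).$$

By cocompactness, $\mathrm{vol}\,B(x,r)\asymp r^d$ uniformly in $x$ and $r\le8$, and $V_*(r)\ge V(r-c)$ for $r>c$. By Theorem 1 and the monotonicity of $G$, Stone's rate $n^{-1/(1+\theta)}$ holds if and only if $G(\lambda)=O(\lambda^{-\theta})$.

We first show that, for every $L$,

$$G(\lambda)\ge c\lambda^{-\theta}I(1/\lambda). \tag{13}$$

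Write $W(r)$ for the value of $W$ at distance $r$ from $o$. Put $f(r)=W(r)^{-\theta}1_{\{\lambda W(r)\le1\}}$, which is nonincreasing and at most 1. Let $Z$ be a maximal 3-separated set containing $o$.

For $z\in Z\setminus\{o\}$ put $s=(\lambda W(\rho(o,z)+1))^{1/(2p)}$. If $s\le1$, choose an $s$-separated set of at least $cs^{-d}$ points in $B(z,1)$, and give them radius $s$. Any finite union of these sets is a $\lambda$-packing. Therefore

$$G(\lambda)\ge c\lambda^{-\theta}\sum_{z\in Z\setminus\{o\}}f(\rho(o,z)+1).$$

For $r\ge5$, every point of $B(o,r)$ is within distance 8 of some $z\in Z$ with $\rho(o,z)+1<r$. So for $r$ at least some constant $r_0$, there are at least $cV(r)$ such points $z\ne o$. Integrating over the level sets of $f$, we bound the last sum from below by

$$c\int\min\{f(\rho(o,x)),f(r_0)\}\,\mathrm{vol}(dx)\ge c\,W(r_0)^{-\theta}I(1/\lambda).$$

This proves (13).

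For the upper bounds take a $\lambda$-packing and numbers $0<s_i\le r_i$. Move $x_i$ by $s_i/4$ along a shortest geodesic towards $o$, and let $B_i$ be the open ball of radius $s_i/4$ around the new point. The $B_i$ are disjoint, and $W\le W(x_i)$ on $B_i$.

For the pairs with $\omega(r_i)\le1$, take $s_i=(\lambda W(x_i))^{1/(2p)}\le1$. Then $\int_{B_i}(\lambda W)^{-\theta}d\mathrm{vol}\ge c$, so there are at most $c\lambda^{-\theta}I(1/\lambda)$ such pairs. If $L<\infty$ there are no others, and

$$G(\lambda)\asymp\lambda^{-\theta}I(1/\lambda). \tag{14}$$

This proves a).

Let $L=\infty$. For $j\geq1$ and the pairs with $2^{j-1}<r_i\le2^j$, take $s_i=2^{j-1}$. With $t_j=4^{jq}/\lambda$ we obtain

$$G(\lambda)\le c\lambda^{-\theta}I(1/\lambda)+c\sum_{j\ge1:\ W(2^{j-1})\le t_j}\frac{4^{jq}\,U(t_j)}{V_*(2^{j-3})}. \tag{15}$$

Let $a=2q(1+\theta)/\theta$, the exponent in (5).

Condition (4) is necessary by (13). To see that (5) is necessary, note that a single point at distance $r>1$ gives $G(r^{2q}/W(r))\ge r^{2q}$. If $G(\lambda)=O(\lambda^{-\theta})$, this forces $r^{2q}/W(r)\to0$, and then $W(r)\ge cr^a$.

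Conversely, assume (4), and suppose first that $V(r)\ge cr^{a\theta}$ for $r\ge1$. The sum in (15) is then at most

$$c\lambda^{-\theta}\sum_jt_j^{-\theta}U(t_j)=c\lambda^{-\theta}\int\sum_{j:\,t_j\ge W}t_j^{-\theta}\,d\mathrm{vol}\le c'\lambda^{-\theta}I(\infty).$$

In the remaining case, $V(r)\asymp r^D$ with $D<a\theta$, and we also assume (5). Then $U(t)\le ct^{D/a}$, and only indices with $2^j\le c\lambda^{-\theta/(2q)}$ occur in (15). The $j$-th term is at most $c\lambda^{-D/a}2^{j(2q-D/(1+\theta))}$. These bounds increase geometrically, and the last one is $O(\lambda^{-\theta})$. This proves b).

On hyperbolic space, $V(r)\asymp e^{(d-1)r}$ for $r\ge1$. If $W(r)\asymp e^{\beta r}$, then $U(t)\asymp t^{(d-1)/\beta}$ for large $t$. The sum in (15) is at most $cU(1/\lambda)\le c\lambda^{-\theta}I(1/\lambda)$, so (14) holds for every $L$. For $\beta>\beta^*$, $\beta=\beta^*$ and $\beta<\beta^*$, it shows that $G(\lambda)$ has order $\lambda^{-\theta}$, $\lambda^{-\theta}\log(1/\lambda)$ and $\lambda^{-(d-1)/\beta}$, respectively.

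Now let $W(r)\asymp1+r^\beta$. For $L<\infty$, (14) gives $\log G(\lambda)\asymp\lambda^{-1/\beta}$.

For $L=\infty$ put $R=\lambda^{-1/(\beta-2q)}$. Every $\lambda$-packing lies in $B(o,cR)$ and is $\lambda^{1/(2p)}$-separated, so $\log G(\lambda)\le cR$. For the reverse bound let $r=c'R$ with $c'$ small. A maximal $r$-separated subset of $B(o,2r)$ containing $o$ has at least $V(2r)/V(r)$ points. Without $o$, and with all radii equal to $r$, it is a $\lambda$-packing. Hence $\log G(\lambda)\asymp R$.

Inserting these orders into the definition of $\lambda_n$ gives c). $\square$

## 5 Proof of Theorem 3

The upper bound is Lemma 2. The change of metric made in Section 3 preserves $J$ and $\Gamma$. Indeed, in (S1) the original $\omega$ satisfies $\omega(\Gamma r)\le\Gamma\omega(r)$, and for $s\ge L$ the whole space can serve as a single set.

Fix $u\ge1$ with $e^u-1\ge2\cdot8^{2p}$, and define

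$$h(x)=\inf\{t>0:n\mu(B(x,t))\ge2u(1+\sigma^2/\omega(t)^2)\}.$$

Similar radii are used by Gaïffas (2009) and by Schmidt-Hieber and Zamolodtchikov (2024). We take $n_0\ge8u$, and in (S2) also $n_0>2u(1+\sigma^2)$. Then $h$ is finite, and by the triangle inequality it is 1-Lipschitz.

Let $t>h(x)$, and let $\nu$ be the number of observations in $B=B(x,t)$. For this binomial variable,

$$\mathbf E\{1_{\{\nu>0\}}/\nu\}\le\frac2{n\mu(B)},\qquad\mathbf P\{\nu=0\}\le\frac1{n\mu(B)}.$$

Choose $l=\max\{\nu,1\}$ in (2), let $t\downarrow h(x)$ and integrate over $x$. This gives

$$\Psi_n(\mu)\le3\int\omega(h)^2d\mu+\mathbf E\,\omega(R_1(X))^2. \tag{16}$$

We bound both terms by a multiple of $\mathcal M_n(\mu)$.

**The first term.** Put $A_j=\{2^j<h\le2^{j+1}\}$ for $j\in\mathbb Z$. Keep either the even or the odd indices, so that the kept sets carry at least half of the integral.

For each kept $j$, take a Nagata cover with $s=2^{j-1}/\Gamma$. We may assume that its sets are closed, and by separability there are countably many. One of the $J$ families covers at least the fraction $1/J$ of the mass of $A_j$. Its nonempty intersections with $A_j$, with radius $s/2$, will be our sets $S_i$.

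Members of the same level are separated. So are members of levels $j'\le j-2$ and $j$, because $h$ is 1-Lipschitz and hence $\rho(A_j,A_{j'})\ge2^{j-1}$.

If $x\in S_i\subseteq A_j$, then $N_i\subseteq B(x,2^j)$ and $2^j<h(x)$. Thus $n\mu(N_i)\le2u(1+\sigma^2/\omega(2^j)^2)$, and (10) applies with $b=4u$. By (6),

$$\mathcal M_n(\mu)\ge\frac{c}{J\,\Gamma^{2p}}\int\omega(h)^2d\mu. \tag{17}$$

**The second term.** In (S2) with $L<\infty$ we have $\mathbf E\,\omega(R_1(x))^2\le\omega(t)^2+\mathbf P\{\nu=0\}\le c\,\omega(t)^2$ for $t>h(x)$, so (17) suffices. In the other cases this term can be dominated by the rare event that a ball of large mass contains no observation.

Fix $x$. For $j\in\mathbb Z$ put

$$\mu_j=\mu(B(x,8^j)),\qquad E_j=\{8^j<R_1(x)\le8^{j+1}\},\qquad b_j=\omega(8^{j+1})^2\,\mathbf P(E_j).$$

Then $\mathbf E\,\omega(R_1(x))^2\le\sum_jb_j$. Each index $j$ has exactly one of three types.

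(i) $n(\mu_j-\mu_{j-1})\ge u$. Then $(1-\mu_j)^n\le e^{-u}(1-\mu_{j-1})^n$. Hence $\mathbf P(E_{j-1})\ge(e^u-1)\mathbf P(E_j)$ and $b_j\le b_{j-1}/2$.

(ii) $n(\mu_j-\mu_{j-1})<u$ and $n\mu_{j-1}<u$. Then $8^j\le h(x)$. These indices contribute at most $\omega(8h(x))^2$ in total.

(iii) $n(\mu_j-\mu_{j-1})<u\le n\mu_{j-1}$. Let $Z_j$ be the set of all $x$ for which $j$ has this type.

The partial sums $\sum_{j\le j_0}b_j$ are finite, so the terms of type (i) can be absorbed on the left-hand side. We get

$$\mathbf E\,\omega(R_1(x))^2\le2\,\omega(8h(x))^2+2\sum_j1_{Z_j}(x)\,b_j. \tag{18}$$

For each $j$ put $s=8^{j-1}$, and choose a maximal subset of $Z_j$ with mutual distances larger than $2s$. To each of its points $z$ attach the set $S=B(z,2s)$ and the radius $s$.

Consider two distinct members $(z,s)$ and $(z',s')$ with $s'\le s$. The ball $B(z',s')$ has mass at least $u/n$, while the annulus $B(z,8s)\setminus B(z,s)$ has less. So the ball is not contained in the annulus, which means that

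$$\rho(z,z')\le s+s'\qquad\text{or}\qquad\rho(z,z')>8s-s'.$$

In the first case $s'\le s/8$ and $B(z',3s')\subseteq B(z,2s)$, so the members are nested. In the second case $\rho(S,S')\ge6s-3s'\ge s+s'$, so they are separated. Thus (9) applies.

Every $x\in Z_j$ belongs to a set $S_i$ of level $j$, and $N_i\subseteq B(x,5s)\subseteq B(x,8^j)$. On $E_j$ we therefore have $\nu_i=0$. The events $E_j$ are disjoint, so (9) and (6) give

$$\mathcal M_n(\mu)\ge c\int\sum_j1_{Z_j}(x)\,b_j\ \mu(dx).$$

Combining this with (16), (17) and (18) proves the theorem. $\square$

## 6 Proof of Theorem 4

We use two known facts about the Wiener measure on $L_2[0,1]$.

First, Anderson's inequality and the classical small ball estimate (see Li and Shao (2001)) give

$$\sup_x\mu(B(x,\varepsilon))\le e^{-c/\varepsilon^2}\qquad\text{for small }\varepsilon. \tag{19}$$

Second, for $N\ge2$ there is a set $A$ of $N$ points with $\mathbf E\rho(X,A)^2\le c/\log N$ (Luschgy and Pagès (2002)).

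Put $\varepsilon=c_5(\log n)^{-1/2}$, with $c_5$ so small that for large $n$ all balls of radius $4\varepsilon$ have mass at most $1/(2n)$. Then $\mathbf P\{R_1(X)>\varepsilon\}\ge1/2$, which gives the assertion on $\Psi_n(\mu)$.

**Lower bound.** We use the random ball carving of Calinescu, Karloff and Rabani (2005). Put $K=\lceil\varepsilon^{-2}\rceil$.

By the second fact, some $N\le e^{cK}$ balls of radius $\varepsilon$ cover mass at least $3/4$. Those of mass below $1/(4N)$ cover at most $1/4$. Hence $\mu(B(x,2\varepsilon))\ge e^{-c'K}$ on a set of mass at least $1/2$.

Put $t=\varepsilon/K$ and $r_l=2\varepsilon+lt$. For $x$ in this set, the product of the ratios $\mu(B(x,r_l))/\mu(B(x,r_{l+1}))$ over $0\le l<K$ is at least $e^{-c'K}$. Their average is therefore at least $e^{-c'}$. So for some $l$,

$$\int\frac{\mu(B(x,r_l))}{\mu(B(x,r_{l+1}))}\,\mu(dx)\ge c.$$

Let $z_1,z_2,\dots$ be independent with law $\mu$, and put

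$$S_i=B(z_i,r_l)\setminus\bigcup_{j<i}B(z_j,r_{l+1}).$$

A point $x$ is covered exactly when the first $z_i$ in $B(x,r_{l+1})$ lies in $B(x,r_l)$. So the expected total mass of the $S_i$ equals the last integral.

Fix a realization with total mass at least $c$, and discard the empty sets. With radius $t/2$ the sets are separated, and $N_i\subseteq B(z_i,4\varepsilon)$. Now (10) with $b=1/2$ gives $\mathcal M_n(\mu)\ge c\,t^{2p}\ge c'(\log n)^{-3p}$. (In the metric $\omega\circ\rho$ of Lemma 3, use the radius $\omega(t)/2\le\omega(t/2)$.)

**Upper bound.** We use a Hermite expansion; see Adcock, Griebel and Maier (2024) for such approximations of Lipschitz maps. Write $X=\sum_j\kappa_j^{-1/2}\xi_j\phi_j$, where $\kappa_j=\pi^2(j-1/2)^2\ge j^2$, the $\phi_j$ are orthonormal, and the $\xi_j$ are independent and standard normal. Let $H_\alpha$ be the orthonormal product Hermite polynomials in the $\xi_j$, and put $\Lambda=\{\alpha:\sum_j\alpha_j\kappa_j\le T\}$. With $s=T^{-2/3}$,

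$$|\Lambda|\le e^{sT}\prod_j(1-e^{-sj^2})^{-1}\le e^{sT+cs^{-1/2}}=e^{c'T^{1/3}}.$$

Choose $T\asymp(\log n)^3$ such that $|\Lambda|\le\sqrt n$.

If $f$ is $a$-Lipschitz, then so is its conditional expectation given finitely many coordinates. Applying Parseval's identity to the partial derivatives and passing to the limit, we obtain

$$\sum_\alpha\Big(\sum_j\alpha_j\kappa_j\Big)\langle f,H_\alpha\rangle^2\le a^2.$$

So $f$ has $L_2(\mu)$-distance at most $aT^{-1/2}$ from the span of $\{H_\alpha:\alpha\in\Lambda\}$.

For $m\in\mathcal F$ take $f(x)=\inf_y\{m(y)+a\rho(x,y)\}$ with $a=CT^{(1-p)/2}$. This function is $a$-Lipschitz and satisfies $|f-m|\le CT^{-p/2}$. Hence $m$ has distance at most $2CT^{-p/2}$ from that span.

Finally, consider the estimate

$$\tilde m_n=Y_1+\sum_{\alpha\in\Lambda}\Big(\frac1{n-1}\sum_{i=2}^n(Y_i-Y_1)H_\alpha(X_i)\Big)H_\alpha.$$

Given $(X_1,Y_1)$, its mean is the projection of $m$ onto the span. Its error (1) is therefore at most

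$$4C^2T^{-p}+\frac{(L^2+2\sigma^2)\,|\Lambda|}{n-1}\le c(\log n)^{-3p}.\qquad\square$$
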